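# Nearly Optimal Convex Minimization under Hidden Sparse-plus-Low-Rank Gradient Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal adaptive methods exploit sparse gradients and coordinate-wise smoothness. Cutting-plane methods exploit gradients that lie in a low-dimensional subspace. We show that when these structures are superimposed, their oracle costs add. Consider a convex function on the unit box or ball whose gradients have dual norm at most $G$. Suppose it is the sum of a convex function of $r$ linear forms, a convex function with AdaGrad constant $M$, and a convex function with total diagonal smoothness $\tau$. Given exact values and subgradients of the sum alone, our deterministic method SLR-CUT finds an $\epsilon$-minimizer in

$$O\Big((r+1)\log\frac{2G}{\epsilon}+\frac{M^2}{\epsilon^2}+\sqrt{\frac{\tau}{\epsilon}}\Big)$$

iterations. Each iteration solves one convex program and makes doubly logarithmically many oracle calls. The method knows neither the decomposition nor $r,M,\tau$. On high-dimensional boxes, for $r\ge1$ and $\epsilon\le G/8$, deterministic algorithms need this many calls up to a constant factor.

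We also determine the deterministic oracle complexity of convex functions that are smooth with respect to any fixed matrix $H$, under a natural gradient bound. The result is tight up to a doubly logarithmic factor on the ball and up to logarithmic factors on the box. On the box, the answer is the cost of the best diagonal-plus-low-rank upper bound on $H$. On the ball, $O((\operatorname{tr}H/\epsilon)^{1/3}+\log(2G/\epsilon))$ iterations always suffice.

## 1 Introduction

Gradients in large learning problems often combine a few strong directions with many weak, coordinate-wise contributions. How much does an optimizer gain from this combination when it cannot see either part separately?

Each structure is well understood alone. Diagonal AdaGrad (Duchi et al., 2011) adapts to coordinate-wise gradient sizes, and its accelerated variants adapt to coordinate-wise smoothness (Ene et al., 2021). Cutting-plane methods minimize a function of $r$ variables in $O(r\log(G/\epsilon))$ steps, so that large gradients cost only a logarithm (Nemirovski & Yudin, 1983). For quadratics, conjugate gradients combines such benefits: each large outlying eigenvalue costs one extra iteration (Axelsson & Lindskog, 1986).

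The recent SLR-FTRL method [SLR] splits each gradient with a robust PCA oracle and runs a diagonal learner beside a low-rank one. It competes with the better of the two. Its authors ask for a single preconditioner that benefits from both structures, for a way to avoid supplying the rank and sparsity, and for a minimax characterization.

Choosing the better structure can be very wasteful. Take a function on $[-1,1]^d$ whose Hessian is bounded by $I/d+\mathbf 1\mathbf 1^\top$ and whose unconstrained minimizer lies in the box. The cutting-plane guarantee and the accelerated diagonal guarantee are both at least of order $d$. We show that $O(\log(2d/\epsilon)+\epsilon^{-1/2})$ iterations suffice for $\epsilon\le1$.

Our method, **SLR-CUT**, optimizes a center, a diagonal matrix and weights on past cuts within one convex potential. Every cut raises the potential by a constant. Every sparse-plus-low-rank decomposition of the cuts bounds it from above. Decompositions therefore appear only in the analysis. Acceleration follows from the same bound, because a slowly varying gradient sequence is itself close to a low-rank sequence.

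The scope of these results is as follows. They concern margin-based mistake bounds and the minimization of a fixed function with an exact oracle. They are not regret bounds for arbitrary loss sequences. The lower bounds are for deterministic algorithms, and we count oracle calls rather than arithmetic.

Table 1: Oracle complexity, with constants and logarithmic factors suppressed.

| Method | Bound | Restriction |
|---|---|---|
| Diagonal AdaGrad | $M^2/\epsilon^2$ | sparse part only |
| Accelerated AdaGrad | $\sqrt{\tau/\epsilon}$ | smooth part only |
| Cutting planes | $d$ | none |
| Conjugate gradients | $r+\sqrt{\tau/\epsilon}$ | unconstrained quadratic, known diagonal |
| Cutting planes around an inner solver | $r\sqrt{\tau/\epsilon}$ | known subspace, no sparse part |
| **SLR-CUT** | $r+M^2/\epsilon^2+\sqrt{\tau/\epsilon}$ | all three parts present and hidden |

Our contributions are:

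- **Algorithm.** One diagonal-plus-low-rank potential has a mistake bound that competes with the best decomposition in hindsight (Theorem 1).
- **Upper bound.** The costs of the low-rank, sparse and smooth parts add (Theorem 2). The same method adapts to the whole spectrum of an unknown smoothness matrix (Theorem 3).
- **Lower bound.** These bounds are nearly optimal, and for smooth functions they are so for each smoothness matrix separately (Theorem 4). On the box, no further structure in that matrix can save more than logarithmic factors.

## 2 Related Work

### 2.1 Adaptive Preconditioning in Online Learning

Koren & Livni (2017) obtain regret governed by an unknown rank. Barman et al. (2018) treat sparse perturbations of a known subspace. Used for minimization, such regret bounds charge the low-rank part polynomially in $1/\epsilon$. The second-order Perceptron (Cesa-Bianchi et al., 2005) has a log-determinant mistake bound. That bound also contains the comparator's squared margins, so it is polynomial in the ratio of the largest margin to the smallest. Jambulapati et al. (2023) learn near-optimal diagonal preconditioners for linear systems.

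### 2.2 Cutting Planes and Acceleration

Our potential descends from the inscribed-ellipsoid method (Tarasov et al., 1988), the volumetric barrier (Vaidya, 1996), and their weighted and regularized forms (Lee & Sidford, 2014; Lee et al., 2015). Optimizing a diagonal inside a log-determinant is familiar from sparse Bayesian learning (Tipping, 2001).

Bubeck & Lee (2016) combine cutting-plane centers with line searches, and theirs is the closest algorithmic design we know. Acceleration through low-dimensional searches goes back to Nemirovski (1982). Joulani et al. (2020) use Bregman divergences to control gradient differences, and Lan (2015) gives level methods that adapt to the degree of smoothness. When the low-dimensional variables are known, Gladin et al. (2021) nest an accelerated method inside a cutting-plane method, which multiplies the two costs.

### 2.3 Spectrum-Dependent Complexity

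Liu et al. (2023) obtain spectrum-dependent rates for quadratics, and extend their approach to general functions with Lipschitz Hessians. Quasi-Newton methods with global guarantees learn curvature from gradients (Jiang & Mokhtari, 2023; Mokhtari & Patitucci, 2026). The bound of Jiang & Mokhtari improves on Nesterov's rate only after roughly $d$ iterations. With known $H$, our question is an instance of the mismatched geometries discussed by Guzmán (2015).

We know of no earlier additive bound for general convex functions with a hidden subspace, and of no earlier characterization for every $H$. Our lower bounds use the resisting oracles of Nemirovski & Yudin (1983), the local smoothing of Guzmán & Nemirovski (2015), and a change of density in the style of Lewis (1978).

## 3 Preliminaries and Problem Setup

### 3.1 Notation

Partition the $d$ coordinates into $m$ blocks, and write $w_b$ for block $b$ of $w$. The decision set $\mathcal W$ is nonempty, compact and convex, with $\|w_b\|_2\le1$ for all $w\in\mathcal W$ and all $b$. The *box* is $\mathcal W=[-1,1]^d$ with $m=d$. The *ball* is the Euclidean unit ball with $m=1$.

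Let $\|v\|_*=\sum_b\|v_b\|_2$. Let $\mathcal D$ be the set of positive diagonal matrices that take a constant value $D_b$ on each block, and put $|D|=\sum_bD_b$. For a probability vector $p$ on the blocks, put $\|v\|_{(p)}^2=\sum_b\|v_b\|_2^2/p_b$, with $0/0=0$.

The *AdaGrad norm* of a sequence $v=(v_1,\dots,v_n)$ is $\mathcal A(v)=\sum_b(\sum_t\|v_{t,b}\|_2^2)^{1/2}$. The triangle and Cauchy–Schwarz inequalities give

$$\mathcal A(v)\le\sum_t\|v_t\|_*,\qquad \mathcal A(v)^2\le\sum_t\|v_t\|_{(p)}^2.\tag{1}$$

We write $\sigma_i(\cdot)$ for eigenvalues in decreasing order and $\log_+x=\max(0,\log x)$. The letters $C,c$ denote positive universal constants.

### 3.2 Protocols

In the *cutting protocol*, the learner plays $z_t\in\mathcal W$ and receives a vector $a_t$, possibly chosen adaptively. A comparator $w^*\in\mathcal W$ has margin $\langle a_t,z_t-w^*\rangle$ in round $t$. This covers online convex optimization with nonnegative losses that share a zero $w^*$. If the learner updates only when its loss exceeds $\gamma$, every update has margin at least $\gamma$.

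In *minimization*, the learner queries a fixed function $f$. It succeeds once it has queried an $\epsilon$-minimizer of $f$ over $\mathcal W$.

### 3.3 Assumptions

**Assumption 1** (Exact oracle). *The function $f:\mathbb R^d\to\mathbb R$ is convex. A query at $x$ returns $f(x)$ and a fixed subgradient $g(x)$.*

Write $B(x,y)=f(x)-f(y)-\langle g(y),x-y\rangle$. For $H\succeq0$, call $f$ *$H$-smooth* if $B(x,y)\le\frac12(x-y)^\top H(x-y)$ for all $x,y\in\mathbb R^d$. For $H\succ0$, this implies the standard inequality (Nesterov, 2004, Theorem 2.1.5)

$$\|g(x)-g(y)\|_{H^{-1}}^2\le2B(x,y).\tag{2}$$

**Assumption 2** (Bounded gradients). *We have $\|g(x)\|_*\le G$ on $\mathcal W$, and $0<\epsilon\le G$. The numbers $G$ and $\epsilon$ are known.*

**Assumption 3** (Hidden structure). *There are a subspace $U$ of dimension at most $r$, probability vectors $p,q$, and numbers $M,\tau\ge0$ such that, for all $x,y\in\mathcal W$, one can write*

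$$g(x)-g(y)=L+S+\xi,\qquad L\in U,\quad\|S\|_{(p)}\le M,\quad\|\xi\|_{(q)}^2\le2\tau B(x,y).$$

No incoherence or identifiability is required. The assumption covers three cases of interest.

1. **Sums.** Let $f$ be a sum of three convex functions. The first depends only on the projection onto $U$, the second has subgradients of $(p)$-norm at most $M/2$, and the third is $D$-smooth with $D\in\mathcal D$. Then (2) gives the assumption with $\tau=|D|$ and $q_b=D_b/\tau$.
2. **Sparse-plus-low-rank gradients.** On the box, let each gradient be a vector of $U$ plus an $s$-sparse vector whose $j$th entry is at most $c_j$ in magnitude. Take $p_j\propto c_j^2$, $M^2=4s\sum_jc_j^2$ and $\tau=0$.
3. **Diagonal-plus-low-rank smoothness.** Let $f$ be $(D+R)$-smooth, with $R\succeq0$ of rank at most $r$. Write $g(x)-g(y)=Rv+Dv$. By (2), $v^\top Dv\le2B(x,y)$. So the assumption holds with $U=\operatorname{range}R$, $M=0$ and $\tau=|D|$.

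## 4 Algorithm: SLR-CUT

### 4.1 Key Design Principle: One Potential for Both Structures

After $n$ cuts, define the slacks $s_i(z)=\langle a_i,z_i-z\rangle$ and the domain

$$\Omega_n=\{(z,D)\in\mathcal W\times\mathcal D:\ s_i(z)>0\text{ for }i\le n,\ \ D_b\ge1/m\text{ for all }b\}.$$

For weights $\omega\in[0,\infty)^n$, set

$$F_n(z,D,\omega)=\sum_bD_b\big(3+\|z_b\|_2^2\big)+\log\det\Big(I+D^{-1}\sum_{i\le n}\frac{\omega_i\,a_ia_i^\top}{s_i(z)^2}\Big)-\sum_{i\le n}\omega_i,$$

and let $\Psi_n(z,D)=\max_{\omega\ge0}F_n(z,D,\omega)$. The next center is given by

$$(z_{n+1},D_{n+1})\in\arg\min_{\Omega_n}\Psi_n.\tag{3}$$

The implicit preconditioner is $D+\sum_i\omega_ia_ia_i^\top/s_i^2$. Its diagonal part is charged linearly, as in AdaGrad. Its low-rank part is charged logarithmically, as in a cutting-plane method.

### 4.2 From Centers to Minimization

To minimize $f$, we search the segment from the best point found so far to the new center. A factor-two bracket in a suitable parametrization is enough.

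**Algorithm 1** (SLR-CUT). Query any $x_0\in\mathcal W$. For $t=1,2,\dots$:

1. Stop if $\Omega_{t-1}$ is empty. Otherwise compute $z_t$ by (3).
2. Let $K=\lceil\log_2(4Gt^2/\epsilon)\rceil$. For integers $|k|\le K$, define the following, evaluating them only when needed:
$$y_k=\frac{x_{t-1}+2^kz_t}{1+2^k},\qquad c_k=\langle g(y_k),z_t-y_k\rangle.$$
3. If $c_{-K}\ge0$, set $a_t=g(y_{-K})$. Otherwise, if $c_K<0$, set $a_t=g(y_K)$.
4. In the remaining case, find $k$ with $c_k<0\le c_{k+1}$ by binary search. Set $a_t=\theta g(y_k)+(1-\theta)g(y_{k+1})$, where $\theta\in[0,1]$ solves $\theta c_k+(1-\theta)c_{k+1}=0$.
5. Let $x_t$ be the best of $x_{t-1}$ and the points just queried. Record the cut $(a_t,z_t)$.

### 4.3 Computational Complexity

Iteration $t$ makes at most $2+\lceil\log_2 2K\rceil=O(\log\log(16Gt/\epsilon))$ oracle calls. Step (3) needs none. By Lemma 1 it is a convex program in the $d+m$ variables $(z,\log D)$, and evaluating its objective is a concave maximization over $[0,1]^n$. We assume that it is solved exactly.

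## 5 Theoretical Analysis

All proofs are in Appendix A. The analysis is organized around the quantity

$$\Gamma(v)=\inf_{D\in\mathcal D}\Big\{4|D|+\log\det\Big(I+D^{-1}\sum_tv_tv_t^\top\Big)\Big\}.$$

### 5.1 Supporting Lemmas

**Lemma 1** (Progress). *If $\Omega_n\ne\emptyset$, then $\Psi_n$ is convex in $(z,\log D)$ and attains its minimum $\psi_n$. If also $\Omega_{n+1}\ne\emptyset$, then $\psi_{n+1}\ge\psi_n+\log(9/8)$.*

**Lemma 2** (Counting cuts). *If some $w^*\in\mathcal W$ has margins at least $\gamma_t>0$ in rounds $t\le n$, then $n\log(9/8)\le1+\Gamma\big((a_t/\gamma_t)_{t\le n}\big)$.*

**Lemma 3** (Properties of $\Gamma$). *Let $v=(v_1,\dots,v_n)$.*

1. *$\Gamma$ is subadditive under concatenation of sequences.*
2. *If $\kappa\ge1$ and all $\rho_t\ge1$, then $\Gamma((\kappa\rho_tv_t)_t)\le\kappa\Gamma(v)+2\sum_t\log\rho_t$.*
3. *If $v_t=L_t+S_t$ and the $L_t$ span at most $r$ dimensions, with $r\ge1$, then*
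$$\Gamma(v)\le10\mathcal A(S)+4r+2r\log\big(1+2\mathcal A(v)/r\big).$$
4. *Let $u_n=v_n$ and $u_t=v_t-\theta_tv_{t+1}$ for $t<n$, with $\theta_t\in[0,1]$. Then $\Gamma(v)\le2\eta n+\Gamma(u)/\eta$ for every $\eta\in(0,1]$.*

Part 4 is the source of acceleration. It replaces gradients by their differences at a cost of $2\eta n$, which Lemma 2 absorbs.

For Algorithm 1, fix a minimizer $w^*$ of $f$ over $\mathcal W$ and set

$$\Delta_t=f(x_t)-f(w^*),\qquad b_t=2(\Delta_{t-1}-\Delta_t)+\frac{\epsilon}{2t^2}.$$

Let $\ell_t$ be the tangent of $f$, or the convex combination of two tangents, whose gradient is $a_t$.

**Lemma 4** (Segment search). *Under Assumptions 1–2, $\langle a_t,z_t-w^*\rangle\ge\Delta_t-\epsilon/2$. Moreover, $f(w)-\ell_t(w)\le b_t$ for $w\in\{x_{t-1},x_t\}$.*

**Lemma 5** (Reduction to differences). *Under Assumptions 1–2, the algorithm does not stop before finding an $\epsilon$-minimizer. Suppose $\Delta_n>\epsilon$. Put $u_t=(a_t-a_{t+1})/\Delta_{t-1}$ for $t<n$, and $u_n=a_n/\Delta_{n-1}$. Then*

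$$n\le C\big(\log(2G/\epsilon)+\Gamma(u)\big),\qquad\sum_{t<n}\frac{b_t+b_{t+1}}{\Delta_{t-1}^2}\le\frac6\epsilon.$$

### 5.2 Main Results

**Theorem 1** (Joint mistake bound). *Run rule (3) for $n$ rounds of the cutting protocol with $\|a_t\|_*\le G$. Suppose some $w^*\in\mathcal W$ has margin at least $\gamma\in(0,G]$ in every round. For every $r\ge1$ and every decomposition $a_t=L_t+S_t$ in which the $L_t$ span at most $r$ dimensions,*

$$n\le C\Big(r\log\frac{2G}\gamma+\frac{\mathcal A(S)}\gamma\Big).$$

**Theorem 2** (Additive oracle complexity). *Under Assumptions 1–3, SLR-CUT finds an $\epsilon$-minimizer within*

$$C\Big((r+1)\log\frac{2G}\epsilon+\frac{M^2}{\epsilon^2}+\sqrt{\frac\tau\epsilon}\Big)$$

*iterations.*

*Remark 1.* The algorithm uses only $\mathcal W$, its blocks, $G$ and $\epsilon$. One run therefore satisfies the bound for every valid choice of $U,p,q,M,\tau$.

For $H\succeq0$, define

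$$\mathcal N(H,\epsilon)=\inf_{D\in\mathcal D}\Big\{\sum_i\log_+\sigma_i(D^{-1}H)+\sqrt{|D|/\epsilon}\Big\},$$

$$\mathcal K(H,\epsilon)=\inf\Big\{\operatorname{rank}R+\sqrt{|D|/\epsilon}\ :\ H\preceq D+R,\ D\in\mathcal D,\ R\succeq0\Big\}.$$

**Theorem 3** (Adaptation to the spectrum). *Under Assumptions 1–2, if $f$ is $H$-smooth, SLR-CUT finds an $\epsilon$-minimizer within $C\big(\log(2G/\epsilon)+\mathcal N(H,\epsilon)\big)$ iterations.*

### 5.3 Lower Bounds

On the box or the ball, put $h=\max_{w\in\mathcal W}w^\top Hw$. Let $\mathcal F(H)$ be the class of $H$-smooth convex functions with $\|\nabla f\|_*\le2h$ on $\mathcal W$. This gradient bound is automatic if $f$ has an unconstrained minimizer in $\mathcal W$.

**Theorem 4** (Lower bounds). *The following hold for every deterministic algorithm, even one that knows the class parameters and may query outside $\mathcal W$.*

**(a)** *Let $r\ge1$ and $\epsilon\le G/8$. On a box of sufficiently large dimension, some instance satisfying Assumptions 1–3 requires $c\big(r\log(2G/\epsilon)+M^2/\epsilon^2+\sqrt{\tau/\epsilon}\big)$ calls.*

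**(b)** *On the ball, for every $H$ and $0<\epsilon\le h$, some $f\in\mathcal F(H)$ requires more than $\lfloor\mathcal N(H,\epsilon)/20\rfloor$ calls.*

**(c)** *On the box, for every $H$ and $0<\epsilon\le h$, some $f\in\mathcal F(H)$ requires more than $\big\lfloor\mathcal K(H,\epsilon)/(160\sqrt{\log4d})\big\rfloor$ calls.*

### 5.4 Corollaries

**Corollary 5** (Complexity of every smoothness matrix). *Let $0<\epsilon\le h$, and run SLR-CUT on $\mathcal F(H)$ with $G=2h$.*

- *On the ball it uses at most $C\mathcal N(H,\epsilon)$ iterations. Every deterministic algorithm needs at least $c\,\mathcal N(H,\epsilon)$ calls in the worst case.*
- *On the box it uses at most $C\mathcal K(H,\epsilon)\log(4h/\epsilon)$ iterations. Every deterministic algorithm needs at least $c\,\mathcal K(H,\epsilon)/\sqrt{\log4d}$ calls in the worst case.*

**Corollary 6** (Cubic rate for bounded trace). *On the ball, under Assumptions 1–2, SLR-CUT minimizes an $H$-smooth function to accuracy $\epsilon$ within*

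$$C\big(\log(2G/\epsilon)+(\operatorname{tr}H/\epsilon)^{1/3}\big)$$

*iterations. The exponent $1/3$ is optimal among dimension-free guarantees for deterministic algorithms.*

For example, take logistic regression with unit-norm features over a ball of radius $\rho\ge\epsilon$. After rescaling, $G=\rho$ and $\operatorname{tr}H\le\rho^2/4$. So $O\big((\rho^2/\epsilon)^{1/3}+\log(2\rho/\epsilon)\big)$ iterations suffice, in any dimension and for any sample size. The usual accelerated guarantee is $O((\rho^2/\epsilon)^{1/2})$.

## 6 Conclusion

With an exact first-order oracle, low-rank, sparse and diagonally smooth structure can be exploited together at nearly additive cost, without recovering any component. On the box, diagonal-plus-low-rank upper bounds determine the deterministic complexity of every smoothness matrix up to logarithms. Open questions include an implementation with cost linear in $d$ per iteration, removal of the segment search, and an extension to noisy gradients.

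## A Proofs

### A.1 Proof of Lemma 1 (Progress)

**Convexity and attainment.** The function $F_n$ is concave in $\omega$. For $\omega_i>0$, its partial derivative in $\omega_i$ is less than $1/\omega_i-1$. Its maximum over $\omega$ is therefore attained in $[0,1]^n$.

By Cauchy–Binet, $\det(I+D^{-1}\sum_i\lambda_ia_ia_i^\top)$ is a polynomial with nonnegative coefficients in the $\lambda_i$ and the $1/D_b$. Its logarithm is thus convex in $(\log D,\log\lambda)$ and nondecreasing in $\lambda$. Each $-\log s_i(z)$ is convex, so the log-determinant in $F_n$ is convex in $(z,\log D)$.

Each remaining block term has the form $e^x(3+\|z\|^2)$. Its second derivative in direction $(\dot x,\dot z)$ is

$$e^x\big(2\|\dot z+\dot xz\|^2+\dot x^2(3-\|z\|^2)\big)\ge0.$$

Hence $F_n(\cdot,\omega)$ and $\Psi_n$ are convex.

Taking $\omega=0$ gives $\Psi_n\ge3|D|$. Taking $\omega$ to be the $i$th unit vector gives $\Psi_n\ge\log(1+a_i^\top D^{-1}a_i/s_i^2)-1$, and $a_i\ne0$ because $\Omega_n\neq\emptyset$. So on a sublevel set, $D$ is bounded and the slacks are bounded away from zero. Sublevel sets are compact, and the minimum is attained.

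**A saddle point.** Let $(z^0,D^0)$ be the minimizer chosen in (3). By Sion's minimax theorem on the compact cube $[0,1]^n$, there is $\omega^0$ such that $(z^0,D^0)$ minimizes $F_n(\cdot,\omega^0)$ over $\Omega_n$, with value $\psi_n$. Put $\lambda_i^0=\omega_i^0/s_i(z^0)^2$ and

$$\varphi(\zeta,y)=\log\det\Big(I+(D^0e^\zeta)^{-1}\sum_i\lambda_i^0e^{y_i}a_ia_i^\top\Big).$$

Here $D^0e^\zeta$ has block values $D_b^0e^{\zeta_b}$. The function $\varphi$ is convex.

Fix any $(z,D)\in\Omega_{n+1}$, and define

$$u=z-z^0,\quad\zeta_b=\log\frac{D_b}{D_b^0},\quad v_i=\frac{s_i(z)}{s_i(z^0)}-1>-1,\quad q_b=3+\|z_b^0\|^2,\quad\pi_b=\frac{2\langle z_b^0,u_b\rangle}{q_b}.$$

First-order optimality of $(z^0,\log D^0)$ reads

$$\sum_bD_b^0q_b(\zeta_b+\pi_b)+\langle\nabla\varphi(0,0),(\zeta,-2v)\rangle\ge0.$$

By convexity of $\varphi$,

$$\varphi(\zeta,-2v)\ge\varphi(0,0)-\sum_bD_b^0q_b(\zeta_b+\pi_b).\tag{4}$$

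**The diagonal terms.** Since $\|z_b^0\|\le1$ and $\|u_b\|\le2$, we have $|\pi_b|\le1$ and $q_b\pi_b^2\le\|u_b\|^2$. Also $e^\pi\le1+\pi+\frac34\pi^2$ for $|\pi|\le1$. Therefore

$$D_b^0q_b(1+\zeta_b+\pi_b)\le D_bq_be^{\pi_b}\le D_b\Big(3+\|z_b\|^2-\tfrac14\|u_b\|^2\Big).\tag{5}$$

**The old cuts.** Set $\lambda_i=\lambda_i^0e^{-2v_i}$ and $\omega_i=\lambda_is_i(z)^2$. The function $(e^{2v}-1-2v)/v^2$ is increasing, and equals $1+e^{-2}>9/8$ at $v=-1$. So $(1+v_i)^2+v_i^2/8\le e^{2v_i}$. Since $\langle a_i,u\rangle=-v_is_i(z^0)$, this gives

$$\omega_i\le\omega_i^0-\tfrac18\lambda_i\langle a_i,u\rangle^2.\tag{6}$$

Let $P=D+\sum_{i\le n}\lambda_ia_ia_i^\top$. The log-determinant in $F_n(z,D,\omega)$ equals $\varphi(\zeta,-2v)$. Combining (4)–(6) yields

$$F_n(z,D,\omega)\ge\psi_n+\tfrac18u^\top Pu.$$

**The new cut.** Write $a=a_{n+1}$, so that $s_{n+1}(z)=-\langle a,u\rangle$. Choose $\omega_{n+1}=\langle a,u\rangle^2/(8a^\top P^{-1}a)$. By the matrix determinant lemma, this raises the log-determinant by exactly $\log(9/8)$. By Cauchy–Schwarz, $\omega_{n+1}\le u^\top Pu/8$. Hence $\Psi_{n+1}(z,D)\ge\psi_n+\log(9/8)$. ∎

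### A.2 Proof of Lemma 2 (Counting Cuts)

All slacks of $w^*$ are positive, so $\Omega_0,\dots,\Omega_n$ are nonempty. Since $\psi_0\ge3$, Lemma 1 gives $\psi_n\ge3+n\log(9/8)$.

For any $D\in\mathcal D$, evaluate $\Psi_n$ at $(w^*,D+I/m)$. The maximizing weights are at most one, so

$$\psi_n\le4|D|+4+\log\det\Big(I+D^{-1}\sum_ta_ta_t^\top/\gamma_t^2\Big).$$

Take the infimum over $D$. ∎

### A.3 Proof of Lemma 3 (Properties of $\Gamma$)

For $X,Y\succeq0$ we have

$$\log\det(I+X+Y)\le\log\det(I+X)+\log\det(I+Y).\tag{7}$$

Part 1 follows from (7) by adding the diagonal matrices used for the two sequences.

For parts 2 and 4, fix $D$ and let $X$ be the $n\times n$ matrix with entries $v_s^\top D^{-1}v_t$. The determinant in the definition of $\Gamma(v)$ equals $\det(I+X)$.

*Part 2.* Let $Z=\operatorname{diag}(\rho_t)$, and use $\kappa D$ for the rescaled sequence. The resulting determinant is

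$$\det(I+\kappa ZXZ)\le\det(Z)^2\det(I+\kappa X)\le\det(Z)^2\det(I+X)^\kappa.$$

*Part 3.* Let $\alpha_b=(\sum_t\|S_{t,b}\|^2)^{1/2}$ and $\beta_b=(\sum_t\|L_{t,b}\|^2)^{1/2}$. Choose $D_b=\alpha_b+r\beta_b/\mathcal A(L)$. Omit the second term if $L=0$, and handle zero entries by a limit. Then

$$|D|\le\mathcal A(S)+r,\qquad\sum_t\|S_t\|_{D^{-1}}^2\le\mathcal A(S),\qquad\sum_t\|L_t\|_{D^{-1}}^2\le\mathcal A(L)^2/r.$$

Use $v_tv_t^\top\preceq2L_tL_t^\top+2S_tS_t^\top$ and (7). Bound the log-determinant for $S$ by a trace, and the one for $L$ by AM–GM over $r$ eigenvalues. This gives

$$\Gamma(v)\le6\mathcal A(S)+4r+r\log\big(1+2\mathcal A(L)^2/r^2\big).$$

Since $\mathcal A(L)\le\mathcal A(v)+\mathcal A(S)$, the last term is at most $2r\log(1+2\mathcal A(v)/r)+4\mathcal A(S)$.

*Part 4.* Let $E$ have ones on the diagonal and the entries $-\theta_t$ just above it. Then $\det E=1$, and the Gram matrix of $u$ is $EXE^\top$. Since $\|I-E\|_{\rm op}\le1$, we have $E+E^\top\succeq0$. Hence

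$$Q:=(E+\eta I)(E+\eta I)^\top\succeq EE^\top+\eta^2I,\qquad\det Q=(1+\eta)^{2n}.$$

It follows that

$$\det(I+X)=\det(EE^\top+EXE^\top)\le\det(Q+EXE^\top)\le e^{2\eta n}\det\big(I+EXE^\top/\eta^2\big).$$

So $\Gamma(v)\le2\eta n+\Gamma(u/\eta)$. Apply part 2 with $\kappa=1/\eta$. ∎

### A.4 Proof of Lemma 4 (Segment Search)

Write $x=x_{t-1}$, $z=z_t$, $\delta=\epsilon/(2t^2)$ and $\chi=\Delta_{t-1}-\Delta_t\ge0$. The tangent at $y_k$ takes the value $f(y_k)+c_k$ at $z$, and the value $f(y_k)-2^kc_k$ at $x$. Every queried point has $f(y_k)\ge f(x_t)$. Since $|\langle g(y_k),z-x\rangle|\le2G$, the choice of $K$ gives $|c_K|\le\delta$ and $2^{-K}|c_{-K}|\le\delta$.

In the two cases of step 3, these facts show that $\ell_t(z)$ and $\ell_t(x)$ are both at least $f(x_t)-\delta$.

In step 4, the choice of $\theta$ gives $\ell_t(z)\ge f(x_t)$ and

$$\ell_t(x)\ge f(x_t)-2^k\big(\theta c_k+2(1-\theta)c_{k+1}\big)=f(x_t)-2^k\theta|c_k|.$$

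The tangent at $y_k$ lies below $f$ at $x$, so $2^k|c_k|\le f(x)-f(y_k)\le\chi$.

In every case, then, $\ell_t(z)\ge f(x_t)-\delta$. Together with $\ell_t(w^*)\le f(w^*)$, this gives the margin bound. Also $\ell_t\ge f(x_t)-\chi-\delta$ on the whole segment $[x,z]$, which contains $x_{t-1}$ and $x_t$. This gives the second claim. ∎

### A.5 Proof of Lemma 5 (Reduction to Differences)

The gaps $\Delta_t$ are nonincreasing. If $\Delta_n>\epsilon$, Lemma 4 gives margins at least $\Delta_t/2$ for all $t\le n$. So $\Omega_n$ is nonempty and the algorithm continues.

Put $v_t=a_t/\Delta_{t-1}$. Apply Lemma 2, and then Lemma 3(2) with $\kappa=2$ and $\rho_t=\Delta_{t-1}/\Delta_t$. Since $\Delta_0\le2G$,

$$n\log(9/8)\le1+2\Gamma(v)+2\log(2G/\epsilon).$$

Lemma 3(4), with $\theta_t=\Delta_t/\Delta_{t-1}$ and $\eta=1/60$, gives $2\Gamma(v)\le n/15+120\,\Gamma(u)$. The first inequality follows because $\log(9/8)-1/15>1/20$.

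For the second, note that $(\Delta_{t-1}-\Delta_t)/\Delta_{t-1}^2\le1/\Delta_t-1/\Delta_{t-1}$. Therefore

$$\sum_{t\le n}\frac{b_t}{\Delta_{t-1}^2}\le\frac2\epsilon+\sum_{t\ge1}\frac1{2t^2\epsilon}\le\frac3\epsilon.$$

Finally, $b_{t+1}/\Delta_{t-1}^2\le b_{t+1}/\Delta_t^2$. ∎

### A.6 Proofs of Theorems 1–3

For $k,X\ge1$ and $\kappa\in(0,1]$, the inequality $1+nX/k\le(X/\kappa)(1+\kappa n/k)$ gives

$$k\log(1+nX/k)\le\kappa n+k\log(X/\kappa).\tag{8}$$

**Theorem 1.** Lemma 2, Lemma 3(3) and (1) give

$$n\log\tfrac98\le1+10\mathcal A(S)/\gamma+4r+2r\log\big(1+2nG/(r\gamma)\big).$$

Apply (8) with $\kappa=1/40$ and rearrange. ∎

**Theorem 2.** Suppose $\Delta_n>\epsilon$. The number $f(w)-\ell_t(w)$ is the average of $B(w,y_k)$ over the one or two points that define $a_t$. Average the decompositions of Assumption 3 with the same weights. By Lemma 4, for $w\in\{x_{t-1},x_t\}$,

$$g(w)-a_t=L+S+\xi,\qquad L\in U,\quad\|S\|_{(p)}\le M,\quad\|\xi\|_{(q)}^2\le2\tau b_t.$$

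Use this at $w=x_t$ for iterations $t$ and $t+1$, and subtract:

$$a_t-a_{t+1}=L_t+S_t+\xi_t,\qquad L_t\in U,\quad\|S_t\|_{(p)}\le2M,\quad\|\xi_t\|_{(q)}^2\le4\tau(b_t+b_{t+1}).$$

Divide by $\Delta_{t-1}$, and include $u_n$ in the low-rank part, which then spans at most $k=r+1$ dimensions. By (1) and Lemma 5, the remainder has AdaGrad norm at most $2M\sqrt n/\epsilon+\sqrt{24\tau/\epsilon}$. Also $\mathcal A(u)\le2nG/\epsilon$. Lemmas 3(3) and 5 now give

$$n\le C\Big(\log\frac{2G}\epsilon+\frac{M\sqrt n}\epsilon+\sqrt{\frac\tau\epsilon}+k+k\log\Big(1+\frac{4nG}{k\epsilon}\Big)\Big).$$

Apply (8) and $M\sqrt n/\epsilon\le\kappa n+M^2/(4\kappa\epsilon^2)$ with a small universal $\kappa$, and rearrange. ∎

**Theorem 3.** Suppose $\Delta_n>\epsilon$, and fix $D\in\mathcal D$. We may assume $H\succ0$, by adding a multiple of the identity that tends to zero. The preceding argument, with (2) in place of Assumption 3, gives $\sum_{t<n}\|u_t\|_{H^{-1}}^2\le24/\epsilon$.

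Work in an orthonormal eigenbasis of $D^{-1/2}HD^{-1/2}$, with eigenvalues $\sigma_i$. Write the diagonal entries of $D^{-1/2}(\sum_{t<n}u_tu_t^\top)D^{-1/2}$ as $\sigma_i\alpha_i$. Then $\sum_i\alpha_i\le24/\epsilon$. For any $\kappa>0$, use $\kappa D$ in the definition of $\Gamma$ and apply Hadamard's inequality:

$$\Gamma\big((u_t)_{t<n}\big)\le4\kappa|D|+\sum_i\log\Big(1+\frac{\sigma_i\alpha_i}\kappa\Big)\le4\kappa|D|+\frac{24}{\kappa\epsilon}+\sum_i\log_+\sigma_i.$$

Optimizing over $\kappa$ bounds this by $20\sqrt{|D|/\epsilon}+\sum_i\log_+\sigma_i$. By Lemma 3(3), the single vector $u_n$ has $\Gamma(u_n)\le4+2\log(1+2G/\epsilon)$. Conclude with Lemmas 3(1) and 5, and take the infimum over $D$. ∎

### A.7 Proof of Theorem 4 (Lower Bounds)

Here $x_1,\dots,x_N$ denote the queries of an arbitrary deterministic algorithm, with $N\ge1$. After seeing $x_t$, we choose a convex function $\phi_t$. At the end we choose $w^*\in\mathcal W$. We will ensure that, for every $t$,

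$$\phi_s(x_t)\le\phi_t(x_t)-\epsilon/N\ \ \text{for }s>t,\qquad\max_s\phi_s(w^*)\le\phi_t(x_t)-3\epsilon.\tag{9}$$

Let $\Phi=\max_s\phi_s$. Near $x_t$, it equals $\max_{s\le t}\phi_s$. Answer each query with a fixed subgradient of the first maximizing piece. These answers are consistent with $\Phi$, and no query is an $\epsilon$-minimizer.

**Smoothing.** Suppose $\phi_t(x)=\tilde\phi_t(Ax)$ for a fixed matrix $A$, where each $\tilde\phi_t$ is convex and $\nu$-Lipschitz with $\nu=\sqrt{\epsilon/(4N)}$. Define

$$f(x)=\min_y\Big\{\max_s\tilde\phi_s(y)+\tfrac12\|y-Ax\|_2^2\Big\}.$$

By the standard properties of the Moreau envelope, $f$ is convex and $A^\top A$-smooth, and $\Phi-\nu^2/2\le f\le\Phi$. The minimizing $y$ lies within distance $\nu$ of $Ax$, and $\nabla f(x)=A^\top(Ax-y)$.

Within distance $2\nu$ of $Ax_t$, each later piece is at most $\tilde\phi_t$, because $4\nu^2=\epsilon/N$. So $f(x_t)$ and $\nabla f(x_t)$ depend only on the first $t$ pieces, and we may answer the queries according to $f$ instead. Then $f(x_t)-f(w^*)\ge3\epsilon-\nu^2/2>\epsilon$.

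If $A^\top A\preceq H$ and $\epsilon\le h$, then $\|\nabla f\|_*\le\nu\sqrt h\le2h$. So $f\in\mathcal F(H)$.

**A bisection adversary.** Choose integers $N_i\ge0$ summing to $N$, and a radius $\rho$. Coordinate $i$ starts with budget $n_i=N_i$, center $o_i=0$ and radius $\rho_i=\rho$. While $n_i\ge1$, its score at a point $x$ is

$$V_i(x)=6\epsilon\,7^{n_i-1}\Big(\frac23+\frac{|x(i)-o_i|}{\rho_i}\Big).$$

At query $x_t$, take a coordinate $i$ of largest score among those with positive budget. Let $o'=o_i\pm\rho_i$ lie on the side of $o_i$ opposite to $x_t(i)$, and set

$$\phi_t(x)=6\epsilon\,7^{n_i-1}\Big(\frac{|x(i)-o'|}{\rho_i}-\frac13\Big)-\frac{t\epsilon}N.$$

Then replace $(n_i,o_i,\rho_i)$ by $(n_i-1,o',\rho_i/4)$.

Before the update, $\phi_t+t\epsilon/N\le V_i$ everywhere, with equality at $x_t$. The update does not increase the score at any point, because $\frac17(\frac23+4+4y)\le\frac23+y$ for $y\ge0$. These two facts prove the first part of (9).

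Let $w^*$ be the vector of final centers. After a step of radius $\rho_i$, that coordinate's center moves by at most $\rho_i/3$ in total. So $\phi_t(w^*)\le0$, while $\phi_t(x_t)\ge3\epsilon$. This proves the second part of (9).

Finally, $|w^*(i)|\le4\rho/3$, at most $N$ coordinates of $w^*$ are nonzero, and all slopes in coordinate $i$ are at most $6\epsilon\,7^{N_i-1}/\rho$.

**Part (a).** Take $\rho=3/4$, so that $w^*$ lies in the box. We use three choices of budgets.

- Give each of $r$ coordinates the budget $J=1+\lfloor\log_7(G/(8\epsilon))\rfloor$. The subgradients of $\Phi$ lie in $r$ dimensions and have dual norm at most $G$. This gives $N=rJ$.
- Give each of $N=\lfloor M^2/(256\epsilon^2)\rfloor$ coordinates budget one, and let $p$ be uniform on them. The returned subgradients are 1-sparse with magnitude at most $8\epsilon$. Their differences have $(p)$-norm at most $16\epsilon\sqrt N\le M$.
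- Give each of $N=\lfloor\sqrt{\tau/(256\epsilon)}\rfloor$ coordinates budget one, and smooth with $A=\sqrt{256N\epsilon}\,I$ on those coordinates. Each gradient of $f$ is a subgradient of $\Phi$ at some point, so it has dual norm at most $8\epsilon$. Since $256N^2\epsilon\le\tau$, Assumption 3 holds with $q$ uniform on those coordinates.

Discard a choice if it gives $N=0$. Since $rJ\ge1$, the largest of the three values of $N$ is at least a constant multiple of the claimed sum.

**Part (b).** Rotate so that $H=\operatorname{diag}(\sigma_i)$. Let $N=\lfloor\mathcal N(H,\epsilon)/20\rfloor$, which we may assume is positive, and let $\beta=256N^2\epsilon$. By the definition of $\mathcal N$,

$$\sum_i\log_+(\sigma_i/\beta)\ge\mathcal N(H,\epsilon)-16N\ge4N\ge N\log49.$$

We can therefore choose budgets summing to $N$ such that $\sigma_i\ge\beta\,49^{N_i-1}$ whenever $N_i\ge1$.

Take $\rho=3/(4\sqrt N)$, so that $\|w^*\|_2\le1$. The slopes in coordinate $i$ are at most $8\sqrt N\epsilon\,7^{N_i-1}\le\nu\sqrt{\sigma_i}$. Smoothing with $A=H^{1/2}$ completes the proof.

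**Part (c).** Let $N$ be the stated floor, which we may assume is positive. Put $k=100N$ and $T=1600\,\epsilon N^2\log4d$. For a positive probability vector $p$, let $D=T\operatorname{diag}(p)$ and $\tilde H=D^{-1/2}HD^{-1/2}$.

The matrix $\tilde H$ has at least $k$ eigenvalues above $2$. Otherwise $H\preceq2D+R$ for some $R\succeq0$ of rank less than $k$. That would give

$$\mathcal K(H,\epsilon)\le k+\sqrt{2T/\epsilon}<160N\sqrt{\log4d},$$

a contradiction.

*Choice of weights.* Let $\chi(\sigma)=\min\{1,\max\{0,\sigma-1\}\}$ and $Q=k\,\chi(\tilde H)/\operatorname{tr}\chi(\tilde H)$. Then $0\preceq Q\preceq I$ and $\operatorname{tr}Q=k$. The map

$$p_j\mapsto\frac1{2d}+\frac{Q_{jj}}{2k}$$

is a continuous self-map of the probability vectors with all entries at least $1/(2d)$. By Brouwer's theorem it has a fixed point, at which $Q_{jj}\le2kp_j$ for all $j$.

Fix this $p$. Let $\Pi$ be the orthogonal projector onto the range of $Q$, and let $A=\Pi D^{1/2}$. Since $\Pi\preceq\tilde H$, we have $A^\top A\preceq H$.

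*The adversary.* At query $x_t$, let $P_t$ project orthogonally to the vectors $Q^{1/2}Ax_s$ for $s\le t$ and $Q^{1/2}\gamma_s$ for $s<t$. Set $\gamma_t=Q^{1/2}P_t\zeta_t$, where $\zeta_t$ is a fresh standard Gaussian vector.

Then $\gamma_t$ lies in the range of $Q$. It is orthogonal to the earlier $\gamma_s$ and to $Ax_s$ for $s\le t$. Its conditional covariance is at most $Q$ and has trace at least $k-2N=98N$. Define

$$\phi_t(x)=\nu\frac{\langle\gamma_t,Ax\rangle}{\|\gamma_t\|_2}-\frac{t\epsilon}N,\qquad w^*=-2\sqrt\epsilon\,D^{-1/2}\sum_{t\le N}\gamma_t,$$

and answer the queries with the smoothed function.

For $s\ge t$ we have $\phi_s(x_t)=-s\epsilon/N$, which gives the first part of (9).

The conditional variance of $\|\gamma_t\|_2^2$ is at most $2k$. By Chebyshev's inequality and a union bound, $\|\gamma_t\|_2^2\ge25N$ for all $t$, except with probability at most $200/73^2<0.04$. On this event,

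$$\phi_t(w^*)\le-2\sqrt\epsilon\,\nu\|\gamma_t\|_2\le-5\epsilon.$$

Since $\phi_t(x_t)\ge-\epsilon$, this gives the second part of (9).

Each coordinate of $w^*$ is a sum of conditionally centered Gaussians. Their conditional variances add up to at most $4\epsilon N\cdot2k/T=1/(2\log4d)$. Hence $\Pr(|w^*(j)|>1)\le1/(2d)$, and $w^*$ lies in the box with probability at least $1/2$.

Some outcome satisfies both events. The smoothed function for that outcome is the required instance. ∎

### A.8 Proofs of Corollaries 5 and 6

**Corollary 5.** The lower bounds are Theorem 4(b) and (c).

On the ball, $h=\sigma_1(H)$. For every $\beta>0$,

$$\max\{1,\log(h/\epsilon)\}\le\log_+(h/\beta)+\sqrt{\beta/\epsilon}.$$

So the logarithmic term in Theorem 3 is at most $C\mathcal N(H,\epsilon)$.

On the box, apply Theorem 2 to each upper bound $H\preceq D+R$, using case 3 of Section 3.3. Here $\mathcal K(H,\epsilon)\ge1$, because $R=0$ forces $|D|\ge h\ge\epsilon$. ∎

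**Corollary 6.** Since $\log_+x\le x$, the choice $D=\beta I$ with $\beta=(\operatorname{tr}H)^{2/3}\epsilon^{1/3}$ gives $\mathcal N(H,\epsilon)\le2(\operatorname{tr}H/\epsilon)^{1/3}$. Apply Theorem 3.

For optimality, fix a trace $T\ge\epsilon$. Take $H=(T/k)I_k$ with $k=\lfloor(T/\epsilon)^{1/3}\rfloor$. Separating the cases $\beta\le T/(ek)$ and $\beta>T/(ek)$ gives

$$\mathcal N(H,\epsilon)\ge\min\Big\{k,\sqrt{T/(ek\epsilon)}\Big\}\ge k/2.$$

Apply Theorem 4(b). ∎
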